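# Bounded Diffusion Model and Health Data: Hospital Charge and Length of Stay Identify the Charge-Rate Dynamics up to Time Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the treatment dynamics in the random growth model of Zhang and Ringland [1] can be recovered from total charge and length of stay (LOS) alone. We assume that the charge rate is a nondegenerate diffusion on a compact interval with sufficiently smooth coefficients, that the discharge hazard is a function of the rate plus a function of time, and that the initial charge is independent of the stay. We prove that the joint distribution of charge and LOS then determines the whole model up to time reversal, and we determine exactly when the reversal gives a second solution. No parametric form, covariate, instrument or genericity condition is used, and the distribution of the rate at admission is unknown. For rates bounded away from zero and no initial charge, the same holds when the time effect is replaced by a random budget with an unknown continuous hazard function. Examples show that the theorem fails on a half-line and for two-dimensional latent states.

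## 1 Introduction

Discharge databases record how long each patient stayed and how much was charged, but not how the charge was accumulated. Questions about the allocation of hospital resources usually concern that missing path. A large bill may go with a long stay because sicker patients cost more per day and recover more slowly. The bill may also push the patient to leave. Since these effects act together, charge and LOS are endogenous to each other.

One response is to model the path itself. Building on [2] and [3], Zhang and Ringland [1] describe the charge as a Random Growth process with a Random Stopping Time (RGRST). They fit it by maximum likelihood and read the discharge behavior off the fitted model. Zheng and Zhang [4] use the same framework to price medical stages. However, the flexibility theorem of [1] says that the mean growth rate of the charge can be prescribed almost arbitrarily without affecting the fit. The dynamics obtained in this way therefore depend on the chosen parametric form, and [1] leaves this non-uniqueness as an open problem.

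A natural nonparametric restriction is that the patient's condition follows a one-dimensional diffusion, as in the threshold models of LOS in [5] and [6]. The inverse theorems that we know for such processes need much side information:

- Bal and Chou [7] recover one coefficient from an exit time distribution, given the starting point and both coefficients on half of the interval.
- Abbring [8] allows unobserved heterogeneity, but assumes a Lévy process and uses covariates.
- Newton and Vega Coso [9] recover both coefficients from exit probabilities under resetting, observed as functions of the starting point.

For finite chains, Pemmasani [10] studies the role of time reversal when the law of all occupation times is given.

In this paper, we show that a single bivariate distribution suffices. Suppose the charge rate is a diffusion on a compact interval, as specified in Definition 2.1. Then the law of charge and LOS determines, up to time reversal, the interval, volatility, drift, boundary behavior, discharge hazard, duration effect and both admission distributions. In probabilistic terms, such a diffusion is determined up to reversal by the joint law of its lifetime and the area under its path.

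Two classical ideas enter the proof. One is Abel inversion of the Bohr–Sommerfeld rule (see [11]). The other is the Gelfand–Levitan device of treating a commutator equation as a wave equation (see [12]). They do not apply directly. The data may hide eigenvalues, they do not label the visible ones, and they show admission and discharge only through a product. The main step, Lemma 2.7, factors this product.

In section 2, we define the model, state the theorem, and give its applications and limits. In section 3, we deduce the consistency of a maximum likelihood estimator. The lemmas are proved in the appendices.

## 2 Diffusive RGRST Process

**Definition 2.1.** A *diffusive RGRST process* is
$$Y_t=Y_0+A_{t\wedge T},\qquad A_t=\int_0^t\epsilon_s\,ds,\qquad T=T_0\wedge T_1,$$
where $Y_0$, $(\epsilon,T_0)$ and $T_1$ are independent and satisfy the following.

1. The charge rate $\epsilon$ is a diffusion on $[z_0,z_1]$, $0\le z_0<z_1<\infty$, with lifetime $T_0$ and generator
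$$\mathcal Gf=\tfrac12\sigma^2f''+mf'-\kappa f,\qquad f'(z_0)=\gamma_0f(z_0),\quad -f'(z_1)=\gamma_1f(z_1).$$
On the closed interval, $\sigma>0$ is $C^2$, $m$ is $C^1$, and $\kappa\ge0$ is continuous. The constants $\gamma_i$ lie in $[0,\infty]$, and $\gamma_i=\infty$ means $f(z_i)=0$. Not all of $\kappa,\gamma_0,\gamma_1$ are zero.
2. The law $\mu$ of $\epsilon_0$ has no mass at an end with $\gamma_i=\infty$ and is otherwise arbitrary. The law $p_0$ of $Y_0\ge0$ is arbitrary.
3. $\mathbb P(T_1>t)=G(t)=\exp(-\int_0^t\lambda)$, where $\lambda$ is continuous on $[0,\infty)$ and $\inf\lambda=0$.

Its *parameters* are $(z_0,z_1,\sigma,m,\kappa,\gamma_0,\gamma_1,\lambda,\mu,p_0)$.

Inside the interval, the discharge hazard is $\kappa(\epsilon_t)+\lambda(t)$. The condition $\inf\lambda=0$ only fixes the constant that could be moved between the two terms. An end is reflecting if $\gamma_i=0$ and elastic if $0<\gamma_i<\infty$. If $\gamma_i=\infty$ it is *absorbing*: the patient is discharged on reaching it.

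We write $\epsilon_T$ for the left limit at $T$. The *time reversal* of the process has the same $Y_0$ and $T$, and the rate path $(\epsilon_{T-t})_{0\le t\le T}$. It produces the same discharge record.

### 2.1 Identification from Charge and LOS

The following property will turn out to describe when the reversal stays within the model.

**Property 2.2.** We have $\lambda\equiv0$, neither end is absorbing, and $\mu$ consists of a continuous density on $[z_0,z_1]$ and possibly atoms at the ends.

**Theorem 2.3.** *Suppose two diffusive RGRST processes have the same joint distribution of $(Y_T,T)$. Then either all their parameters coincide, or both have Property 2.2 and each is, in law, the time reversal of the other.*

*Moreover, if a process has Property 2.2 and the laws of $\epsilon_0$ and $\epsilon_T$ differ, then exactly one other set of parameters gives the same distribution of $(Y_T,T)$. In all other cases there is none.*

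To state the lemmas behind the theorem, we put the model in normal form. Let $x(z)=\int_{z_0}^z\sqrt2/\sigma$ and $\ell=x(z_1)$. Let $r:[0,\ell]\to[z_0,z_1]$ be the inverse function, so that $r\in C^3$ and $r'>0$. Put
$$B=\sqrt2\Big(\frac m\sigma-\frac{\sigma'}2\Big)\circ r,\qquad \eta(x)=\exp\Big(\frac12\int_0^xB\Big),\qquad q=\frac{\eta''}\eta+\kappa\circ r. \tag{2.1}$$
The process $X_t=x(\epsilon_t)$ has generator $\partial^2+B\partial-\kappa\circ r=-\eta^{-1}H\eta$, where $H=-\partial^2+q$. The boundary conditions of $H$ are $\psi'(0)=h_0\psi(0)$ and $-\psi'(\ell)=h_1\psi(\ell)$, with
$$h_0=\gamma_0r'(0)+\frac{\eta'(0)}{\eta(0)},\qquad h_1=\gamma_1r'(\ell)-\frac{\eta'(\ell)}{\eta(\ell)}. \tag{2.2}$$
An infinite $h_i$ means a Dirichlet condition.

The operator $H$ is self-adjoint on a domain $\mathcal D\subset L^2(0,\ell)$. Its quadratic form at $\eta g$ is $\int\eta^2(g'^2+(\kappa\circ r)g^2)$ plus the terms $\gamma_ir'\eta^2g^2$ at the non-absorbing ends. Hence $H$ is strictly positive.

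For real $u$, the operator $H_u=H+ur$ has simple eigenvalues $E_0(u)<E_1(u)<\cdots$ and real orthonormal eigenfunctions $\psi_k=\psi_k(\cdot\,;u)$. Both are real-analytic in $u$, the latter as elements of $\mathcal D$ [14, Ch. VII].

Admission and discharge are described by two linear functionals on $\mathcal D$:
$$a(\psi)=\int\frac{\psi}{\eta}(x(z))\,\mu(dz),\qquad b_t(\psi)=\langle(H+\lambda(t))\psi,\eta\rangle. \tag{2.3}$$
Integration by parts gives
$$b_t(\psi)=\int_0^\ell(\kappa\circ r+\lambda(t))\,\eta\psi\,dx+\gamma_0(r'\eta\psi)(0)+\gamma_1(r'\eta\psi)(\ell). \tag{2.4}$$
At an absorbing end, the boundary term is replaced by $(\eta\psi')(0)$ or $-(\eta\psi')(\ell)$. Formula (2.4) extends $b_t$ to $C^1[0,\ell]$. When $\lambda\equiv0$ we write $b$ for $b_t$. Objects belonging to a second process carry a tilde.

Theorem 2.3 rests on five lemmas.

**Lemma 2.4.** *For real $u$ and $t>0$,*
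$$\mathbb E[e^{-uA_T};T\in dt]=\sum_{k\ge0}\Phi_k(t,u)\,dt,\qquad \Phi_k(t,u)=G(t)\,a(\psi_k)\,b_t(\psi_k)\,e^{-tE_k(u)}.$$

**Lemma 2.5.** *Suppose $(A_T,T)$ has the same law in two processes. Then:*

1. *$\lambda=\tilde\lambda$.*
2. *If $\tilde E_{k'}-E_k$ is constant in $u$, then $\Phi_k\equiv\tilde\Phi_{k'}$. If also $k=0$, the constant is zero.*
3. *For some constant $\delta$, there are infinitely many pairs $(k,k')$ with $\tilde E_{k'}\equiv E_k+\delta$.*

**Lemma 2.6.** *If $\tilde E_{k'}\equiv E_k+\delta$ for infinitely many pairs $(k,k')$, then $\tilde\ell=\ell$, $\tilde r=r$ and $\tilde H=H+\delta$, including the boundary conditions.*

**Lemma 2.7.** *Suppose two processes have the same $H$ and $r$, and fix $t$. If $a(\psi_k)b_t(\psi_k)=\tilde a(\psi_k)\tilde b_t(\psi_k)$ for all $k$ and all real $u$, then $a(f)b_t(f)=\tilde a(f)\tilde b_t(f)$ for all $f\in\mathcal D$.*

**Lemma 2.8.** *Suppose two processes have $\lambda=\tilde\lambda\equiv0$, the same $H,r,p_0$, and $(\tilde a,\tilde b)=(cb,a/c)$ for a constant $c$. Then each is, in law, the time reversal of the other. Every process with Property 2.2 has such a partner. For such a process, $a$ and $b$ are proportional if and only if $\epsilon_0$ and $\epsilon_T$ have the same law.*

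The lemmas are proved in Appendices A–D. We now combine them.

*Proof of Theorem 2.3.* By Lemma 2.4, $T_0$ has an analytic density, so $\mathbb P(T\le t)>0$ for every $t>0$. Since $0\le A_T\le z_1T$, the law of $Y_T$ given $T\le t$ tends to $p_0$ as $t\downarrow0$. Thus $p_0=\tilde p_0$. Dividing Laplace transforms shows that $(A_T,T)$ has the same law in both processes.

Lemmas 2.5 and 2.6 give $\lambda=\tilde\lambda$, $r=\tilde r$ and $\tilde H=H+\delta$. Part 2 of Lemma 2.5 then gives $\delta=0$ and $\Phi_k\equiv\tilde\Phi_k$ for all $k$. By Lemma 2.7,
$$a(f)\,b_t(f)=\tilde a(f)\,\tilde b_t(f)\qquad(f\in\mathcal D,\ t>0). \tag{2.5}$$
None of the four functionals vanishes on the ground state of $H$. A product of two nonzero linear functionals determines its factors up to order and scale. So there are two cases.

*Case 1: $\tilde a=ca$.* Then $b_t=c\tilde b_t$. Since $H+\lambda(t)$ is onto, (2.3) gives $\eta=c\tilde\eta$. As $\eta(0)=\tilde\eta(0)=1$, we have $c=1$. Now $r$ determines the interval and $\sigma$, and (2.1)–(2.3) determine $m,\kappa,\gamma_0,\gamma_1,\mu$. All parameters coincide.

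*Case 2: $\tilde a$ is not proportional to $a$.* Then $b_t\propto\tilde a$ and $\tilde b_t\propto a$ for every $t$.

Suppose $\lambda$ takes two different values. By (2.3), both $\langle\cdot,\eta\rangle$ and $\langle H\cdot,\eta\rangle$ are then proportional to $\tilde a$. Hence $\eta$ is a positive eigenfunction of $H$. In the same way $\langle\cdot,\tilde\eta\rangle\propto a$, and $\tilde\eta$ is a positive eigenfunction. So $\eta=\tilde\eta$ and $\tilde a\propto a$, a contradiction.

Therefore $\lambda\equiv0$ and $(\tilde a,\tilde b)=(cb,a/c)$. In particular $b$ is bounded in the supremum norm, which excludes absorbing ends. By (2.4), $\mu$ and $\tilde\mu$ have the form required in Property 2.2. Lemma 2.8 shows that the processes are time reversals of each other.

Finally, two Case 2 partners of one process have proportional admission functionals, so they coincide by Case 1. By Lemma 2.8, a Case 2 partner exists exactly when Property 2.2 holds and the laws of $\epsilon_0$ and $\epsilon_T$ differ. ∎

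#### 2.1.1 Application of Theorem 2.3

The model is uniquely identified as soon as it has a discharge threshold, a nonzero duration effect, or a fixed admission rate inside the interval. Otherwise it suffices to know, for instance, that the mean rate is higher at admission than at discharge. The law of the whole charge path is then identified, including the curve $\mathbb E Y_t$ studied in [1] and [2].

The theorem also covers a latent health state $X$ with an unknown price function $r\in C^3$, $r\ge0$, $r'>0$. Once the volatility of $X$ is normalized, this is the normal form above, and $r$ is identified.

The fitted model of [1] contains a log-normal threshold on the bill, above which the patient leaves. The next corollary shows that a threshold of this kind can be separated from the effect of the patient's condition without an instrument.

**Corollary 2.9.** *In Definition 2.1 let $z_0>0$ and $Y_0=0$. Replace $T_1$ by the time at which $A_t$ reaches an independent random budget with survival function $G$, so that the hazard is $\kappa(\epsilon_t)+\epsilon_t\lambda(Y_t)$. Then Theorem 2.3 holds for this class of processes. In particular, the budget distribution is always identified, and all parameters are identified if $\lambda\not\equiv0$.*

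*Proof.* Use $y=A_t$ as the clock. On this clock, $1/\epsilon$ is a diffusion on $[1/z_1,1/z_0]$. Its generator is $z^{-1}\mathcal G$ written in the coordinate $1/z$, and it satisfies item 1 of Definition 2.1. Its integral is elapsed time, and the budget plays the role of $T_1$. We obtain a diffusive RGRST process with charge and LOS exchanged. This change is one-to-one on parameters, preserves Property 2.2, and commutes with reversal. ∎

Databases usually report LOS in whole days. Without a duration effect, this loses nothing.

**Corollary 2.10.** *Among processes with $\lambda\equiv0$, Theorem 2.3 holds with $(Y_T,\lceil T\rceil)$ in place of $(Y_T,T)$.*

*Proof.* Fix $u\ge0$. By Lemma 2.4, $\mathbb E[e^{-uY_T};T>t]=\sum_kd_ke^{-tE_k(u)}$ for some constants $d_k$. The values at integers $t\to\infty$ determine the slowest nonzero term, then the next one, and so on. Hence they determine the sum for every $t>0$. ∎

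### 2.2 Limits of Identification

LOS alone is not enough: with reflecting ends and a constant hazard, it is exponential whatever $\sigma$ and $m$ are. Compactness of the interval and the one-dimensional state cannot be dropped either.

**Proposition 2.11.** *Let $T$ be an independent exponential time. Consider the diffusions on $(0,\infty)$*
$$d\epsilon=(1-\epsilon)\,dt+\sqrt\epsilon\,dW,\qquad d\tilde\epsilon=\tfrac12(1-\tilde\epsilon)\,dt+\tfrac12\sqrt{\tilde\epsilon}\,d\tilde W,$$
*both started from the stationary law of the first. They give the same law of $(A_T,T)$, although their volatilities differ.*

*Proof.* Extend $\epsilon$ to a stationary process on $\mathbb R$. It is reversible, so given $\epsilon_0$, the processes $(\epsilon_t)_{t\ge0}$ and $(\epsilon_{-t})_{t\ge0}$ are independent solutions of the first equation. Adding drifts and quadratic variations, as in [16], shows that $\tilde\epsilon_t=(\epsilon_{t/2}+\epsilon_{-t/2})/2$ solves the second. Finally, $\int_0^t\tilde\epsilon=\int_{-t/2}^{t/2}\epsilon$, which has the law of $\int_0^t\epsilon$. ∎

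The same folding applies to a stationary reflected Brownian motion on $[z_0,z_1]$. It gives a rate that is a linear function of a two-dimensional diffusion. This rate has the same law of $(A_T,T)$ and one quarter of the quadratic variation.

## 3 Maximum Likelihood Estimation of Diffusive RGRST Process

Rescale each rate interval to $[0,1]$. Give the parameter space the usual topology for $z_i$ and for $\gamma_i\in[0,\infty]$, uniform convergence for $\sigma,m,\kappa$, locally uniform convergence for $\lambda$, and weak convergence for $\mu,p_0$. Let $\Theta$ be a compact set of parameters, possibly infinite-dimensional, that contains the true value $\theta_0$. Write $P_\theta$ for the law of $(Y_T,T)$.

Given $n$ independent records, divide $[0,N)^2$ into squares of side $1/N$, and treat its complement as one more cell. Let $n_J$ be the number of records in cell $J$. Let $\hat\theta_n\in\Theta$ be any estimator that maximizes the grouped log-likelihood $\sum_Jn_J\ln P_\theta(J)$ to within $1$.

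**Proposition 3.1.** *If $N\to\infty$ and $N^4/n\to0$, then $\hat\theta_n$ converges in probability to the set consisting of $\theta_0$ and its time reversal, when the latter lies in $\Theta$.*

*Proof.* We first check that $P_\theta$ is weakly continuous. For $s>0$ and $u\ge0$,
$$\mathbb Ee^{-sT-uA_T}=1-\int G\,dM,\qquad M(dt)=\mathbb E[(s+u\epsilon_t)e^{-st-uA_t};t<T_0]\,dt.$$
The Laplace transform of $M$ at $s'\ge0$ is $\int v\,d\mu$, where $(s+s'+uz-\mathcal G)v=s+uz$. This linear boundary value problem is uniquely solvable, so $v$ depends continuously on $\theta$ in the uniform norm. Hence $M$ and $P_\theta$ are weakly continuous.

Let $\hat P$ denote the cell frequencies. On the cells,
$$\mathrm{KL}(\hat P\|P_{\hat\theta_n})\le \mathrm{KL}(\hat P\|P_{\theta_0})+1/n.$$
The divergence on the right is at most the chi-square divergence, whose mean is at most $N^4/n$. By Pinsker's inequality, $\sum_J|P_{\hat\theta_n}(J)-P_{\theta_0}(J)|\to0$ in probability. Thus $P_{\hat\theta_n}\to P_{\theta_0}$ weakly, in probability. Compactness and Theorem 2.3 finish the proof. ∎

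## 4 Discussion

For the processes of Definition 2.1, the non-uniqueness raised in [1] reduces to at most one binary choice, the direction of time. A duration effect, a budget effect or a discharge threshold removes that choice.

Several questions remain open. We treat a duration effect and a budget effect separately, not together. We do not treat a price that is non-monotone in the health state, or an initial charge that depends on the initial rate. Finally, the proof uses high eigenvalues and analytic continuation, and gives no rate of convergence. We expect nonparametric estimation in this model to be severely ill-posed.

## Appendix A

Throughout the appendices, $C$ denotes constants that may change from line to line. Terms containing $h_i$ are omitted at absorbing ends.

### A.1 Proof for Lemma 2.4

For continuous $g$, the Feynman–Kac formula gives
$$\mathbb E[e^{-uA_t}g(X_t);T>t]=G(t)\sum_ka(\psi_k)\langle\psi_k,\eta g\rangle e^{-tE_k}.$$
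The series can be differentiated termwise in $t>0$, because $E_k$ grows like $k^2$ and the coefficients grow at most polynomially. For $0<t_1<t_2$, we have pathwise
$$e^{-uA_T}1_{\{t_1<T\le t_2\}}=e^{-uA_{t_1}}1_{\{T>t_1\}}-e^{-uA_{t_2}}1_{\{T>t_2\}}-u\int_{t_1}^{t_2}\epsilon_te^{-uA_t}1_{\{T>t\}}\,dt.$$
Take expectations, using $g=1$ and $g=r$. The resulting density is
$$G(t)\sum_ka(\psi_k)\langle(E_k+\lambda(t)-ur)\psi_k,\eta\rangle e^{-tE_k},$$
and $(E_k-ur)\psi_k=H\psi_k$. The normalization $\inf\lambda=0$ was not used. ∎

### A.2 Eigenvalues for Large $u$

**Lemma A.1.** *For each $k$, $E_k(u)/u$ tends to $z_0$ as $u\to+\infty$ and to $z_1$ as $u\to-\infty$. Moreover, $\inf_k(E_{k+1}(u)-E_k(u))\to\infty$ as $|u|\to\infty$.*

*Proof.* The limits follow from the min–max principle, with test functions supported near an end.

For the gaps we use a Rellich-type multiplier identity. Fix $M$, and suppose that $u>0$ and $E_{k+1}-E_k\le M$. We show that $u$ is bounded independently of $k$.

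Since $\psi_k$ and $\psi_{k+1}$ satisfy the same condition at $0$, some combination $v$ of them has $\|v\|=1$ and $v(0)=v'(0)=0$. It satisfies $-v''+(ur-E_k)v=g$ with $\|g\|\le M+\|q\|_\infty$. Put $\mathcal E=v'^2+(E_k-ur)v^2$. Then
$$\mathcal E(0)=0,\qquad \mathcal E'=-2gv'-ur'v^2,\qquad \int\mathcal E=2\|v'\|^2+h_1v(\ell)^2-\langle g,v\rangle.$$
Using $\int\mathcal E=\int(\ell-x)\mathcal E'$ and $\|v\|_\infty^2\le C(1+\|v'\|)$, we obtain
$$2\|v'\|^2+u\int(\ell-x)r'v^2\le C(1+\|v'\|).$$
So $\|v'\|\le C$ and $\|v\|_\infty\le C$. Since $\|v\|=1$ and $r'>0$, the integral on the left is bounded below by a positive constant. Hence $u\le C$. For $u<0$, exchange the two ends. ∎

### A.3 Proof for Lemma 2.5

*Step 1: the two series agree term by term.* By an *exponential series* we mean a finite or infinite sum $\sum_n d_ne^{-\vartheta_nt}$ that converges absolutely for $t>0$ and has only finitely many real exponents $\vartheta_n$ below any bound. Such series form a ring of analytic functions, and their expansions are unique.

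Let $\mathbf f(t,u)\in\mathbb R^4$ have the entries
$$\sum_ka(\psi_k)\langle H\psi_k,\eta\rangle e^{-tE_k(u)},\qquad \sum_ka(\psi_k)\langle\psi_k,\eta\rangle e^{-tE_k(u)},$$
followed by their two tilde versions. Put $\mathbf w=(G,G\lambda,-\tilde G,-\tilde G\tilde\lambda)$. By Lemma 2.4, $\mathbf w(t)\cdot\mathbf f(t,u)=0$ for all $t>0$ and real $u$.

Let $V_t$ be the span of $\{\mathbf f(t,u):u\in\mathbb R\}$, and let $d=\max_t\dim V_t$. Choose $u_1,\dots,u_d$ so that the Gram determinant $\Gamma(t)$ of the vectors $\mathbf f(t,u_i)$ is not identically zero. Outside the discrete zero set of $\Gamma$, these vectors form a basis of $V_t$. There, let $\Pi(t)$ be $\Gamma(t)$ times the orthogonal projection onto $V_t^\perp$. The entries of $\Pi$ are polynomials in the entries of the $\mathbf f(t,u_i)$, so they are exponential series. The matrix $\Pi$ is symmetric, and
$$\Pi(t)\mathbf f(t,u)=0,\qquad \Pi(t)\mathbf w(t)=\Gamma(t)\mathbf w(t).$$

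Put two of the functions $E_k,\tilde E_{k'}$ in the same class if their difference is constant. By Lemma A.1, a class contains at most one function from each process. Split $\mathbf f=\sum_{\mathcal C}\mathbf f^{\mathcal C}$ according to classes.

The difference of two functions from different classes is analytic and nonconstant, so it takes each value at most countably often. Hence, for all $u$ outside a countable set, the series $\Pi\mathbf f^{\mathcal C}$ for different classes have no exponent in common. Each must therefore vanish. Taking the inner product with $\mathbf w$ and using continuity gives $\mathbf w\cdot\mathbf f^{\mathcal C}\equiv0$.

Thus $\Phi_k\equiv\tilde\Phi_{k'}$ if $\tilde E_{k'}-E_k$ is a constant $\delta_k$, and $\Phi_k\equiv0$ if there is no such $k'$.

*Step 2: the duration effects agree.* At $u=0$,
$$\Phi_k(t,0)=-a(\psi_k)\langle\psi_k,\eta\rangle\,\frac d{dt}\big(G(t)e^{-tE_k(0)}\big).$$
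For $k=0$ this is positive, so $E_0$ has a partner $\tilde E_{k'}$. Integrate $\Phi_0=\tilde\Phi_{k'}$ over $(t,\infty)$ and normalize at $t=0$. This gives $G(t)=\tilde G(t)e^{-\delta_0t}$, that is, $\lambda=\tilde\lambda+\delta_0$. Both infima are zero, so $\delta_0=0$. Parts 1 and 2 follow.

*Step 3: infinitely many $\Phi_k$ are not identically zero.* Suppose otherwise, and put $c_k(u)=a(\psi_k)b_1(\psi_k)$. Then $K=\{k:c_k\not\equiv0\}$ has a finite size $n\ge1$. Apply Lemma 2.4 with $\lambda$ replaced by the constant $\lambda(1)$. For that process and $t\ge0$,
$$\Psi(t,u):=\mathbb E[e^{\lambda(1)T-uA_T};t<T\le t+1]=\sum_{k\in K}c_k(u)\,e^{-tE_k(u)}\int_0^1e^{-sE_k(u)}ds.$$
Since $A_T$ is bounded on this event, $\Psi(t,\cdot)$ is entire of exponential type. So is
$$D(t,u)=\det\big[\Psi(t+i+j,u)\big]_{i,j=0}^{n-1}.$$
The Vandermonde factorization shows that $D(0,\cdot)\not\equiv0$ and that, for real $u$,
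$$D(t,u)=e^{-t\Sigma(u)}D(0,u),\qquad \Sigma=\sum_{k\in K}E_k.$$

For every integer $j\ge1$, the meromorphic function $D(1,\cdot)/D(0,\cdot)$ is therefore the $j$th power of $D(1/j,\cdot)/D(0,\cdot)$. So it has neither zeros nor poles. By Hadamard's factorization theorem, it is the exponential of an affine function. Thus $\Sigma$ is affine. But by Lemma A.1, $\Sigma(u)/u$ tends to $nz_0$ at $+\infty$ and to $nz_1$ at $-\infty$. This is a contradiction.

*Step 4: few shifts occur.* Suppose $\Phi_k\not\equiv0$ and $\delta_k\ne0$. At a suitable $u$, the identity $\Phi_k=\tilde\Phi_{k'}$ reads
$$\alpha+\beta\lambda(t)=e^{-\delta_kt}\big(\alpha'+\beta'\lambda(t)\big),$$
and neither side is identically zero. So $\lambda$ is nonconstant and is a Möbius function of $e^{-\delta_kt}$. Its meromorphic extension has period group exactly $(2\pi i/\delta_k)\mathbb Z$. Hence $\lambda$ determines $|\delta_k|$.

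The shifts of the nonzero terms thus take at most three values. With Step 3, this proves part 3. ∎

## Appendix B

### B.1 Eigenvalues along a Ray

Put $\nu_i=\frac12$ if the end $z_i$ is absorbing, and $\nu_i=0$ otherwise. For $\rho>z_0$ define
$$S(\rho)=\int_0^\ell(\rho-r)_+^{1/2}dx=\sqrt2\int_{z_0}^{z_1}\frac{(\rho-z)_+^{1/2}}{\sigma(z)}\,dz. \tag{B.1}$$
For $u>0$, $E_k(u)/u$ is the $k$th eigenvalue of $H/u+r$. Since $H>0$, it decreases strictly from $\infty$ to $z_0$. So there is a unique $\omega_k(\rho)>0$ with $E_k(\omega_k^2)=\rho\,\omega_k^2$. Also $\omega_k^2\ge E_k(0)/\rho\to\infty$. The corresponding eigenfunction has $k$ interior zeros and solves
$$-v''+qv=\omega_k^2(\rho-r)v. \tag{B.2}$$
We need the Bohr–Sommerfeld rule in the following form.

**Lemma B.1.** *For fixed $\rho$, as $k\to\infty$,*
$$\frac{\omega_k(\rho)S(\rho)}\pi=\begin{cases}k+\nu_0+\nu_1+o(1),&\rho>z_1,\\ k+\nu_0+\frac14+o(1),&z_0<\rho<z_1.\end{cases} \tag{B.3}$$
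*In the second case let $x_\rho=r^{-1}(\rho)$. Suitable multiples $v_k$ of the eigenfunctions satisfy $|v_k|\le C|\rho-r|^{-1/4}$ and $v_k(x)\to0$ for $x>x_\rho$. For $0\le x<x_\rho$,*
$$v_k(x)=(\rho-r(x))^{-1/4}\cos\Big(\omega_k\int_x^{x_\rho}\sqrt{\rho-r}-\frac\pi4\Big)+o(1).$$

*Proof.* For $\rho>z_1$, the weight in (B.2) is positive and $C^2$. Then (B.3) is the classical Sturm–Liouville asymptotic formula [12, Ch. 1].

Let $z_0<\rho<z_1$ and $\omega=\omega_k$. Define the increasing function $\zeta$ by $\zeta\zeta'^2=r-\rho$ and $\zeta(x_\rho)=0$. The function $p=(r-\rho)/(x-x_\rho)$ is positive and $C^2$, and
$$\frac{\zeta(x)}{x-x_\rho}=\Big(\frac32\int_0^1\sqrt{s\,p(x_\rho+s(x-x_\rho))}\,ds\Big)^{2/3}.$$
Since $\zeta'^2$ is $p$ divided by this expression, $\zeta'$ is positive and $C^2$. The substitution $v=\zeta'^{-1/2}w$ turns (B.2) into $w_{\zeta\zeta}=(\omega^2\zeta+R)w$, with $R$ continuous and independent of $\omega$.

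Put $\tau=\omega^{2/3}\zeta$. By Olver's turning point theorem [13, Ch. 11, §3], such an equation on a compact interval has solutions $w_-$ and $w_+$ with
$$|\partial_\tau^j(w_--\mathrm{Ai}(\tau))|\le C\omega^{-1}(1+|\tau|)^{j/2-1/4}e^{-\frac23\tau_+^{3/2}},$$
$$|\partial_\tau^j(w_+-\mathrm{Bi}(\tau))|\le C\omega^{-1}(1+|\tau|)^{j/2-1/4}e^{\frac23\tau_+^{3/2}},$$
for $j=0,1$.

At the right end, $\partial_\tau w_\pm/w_\pm=\pm\sqrt\tau\,(1+o(1))$. So the eigenfunction is a multiple of $w=w_-+\beta w_+$, where at that end $\beta w_+/w_-$ equals $-1$ if the end is absorbing and $1+o(1)$ otherwise. In particular, $\beta$ is exponentially small. On $\tau\ge0$ we have $w_->0$, and $w/w_-$ is monotone because the Wronskian is constant. Hence $0<w\le3w_-$ there, apart from a zero at an absorbing end.

On $\tau\le0$, the vector $\big((1+|\tau|)^{1/4}w,\,-(1+|\tau|)^{-1/4}w_\tau\big)$ is within $O(\omega^{-1})$ of the same vector for $\mathrm{Ai}$. The latter has length bounded below. So the two Prüfer angles, which count the zeros, differ by $o(1)$ uniformly. By the asymptotics of $\mathrm{Ai}$, the angle at $x=0$ is $\omega S(\rho)+\pi/4+o(1)$.

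There are $k$ interior zeros. So this angle equals $(k+1)\pi$ if the left end is absorbing, and $(k+\frac12)\pi+o(1)$ otherwise. This proves (B.3). The remaining claims hold for $v_k=\sqrt\pi\,\omega^{1/6}\zeta'^{-1/2}w$, again by the asymptotics of $\mathrm{Ai}$. ∎

### B.2 Proof for Lemma 2.6

Adding $|\delta|$ to one of the two potentials, we may assume $\delta=0$ with both operators positive. By Lemma A.1, the two rate intervals agree. For the given pairs, $\omega_k(\rho)=\tilde\omega_{k'}(\rho)$ for every $\rho>z_0$. All limits below are taken along these pairs.

By (B.3), $\tilde S(\rho)/S(\rho)=\lim k'/k$ for $\rho\ne z_1$. So this ratio is a constant $c>0$. To find it, take $z_0<\rho_1<z_1<\rho_2$. Then
$$\frac{\omega_k(\rho_2)S(\rho_2)-\omega_k(\rho_1)S(\rho_1)}\pi\longrightarrow\nu_1-\frac14.$$
The same limit for the second process gives $c(\nu_1-\frac14)=\tilde\nu_1-\frac14$. Both $\nu_1-\frac14$ and $\tilde\nu_1-\frac14$ equal $\pm\frac14$. Hence $c=1$ and $\nu_1=\tilde\nu_1$.

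Now (B.3) gives $k+\nu_0-k'-\tilde\nu_0\to0$, so $\nu_0=\tilde\nu_0$. Since $S=\tilde S$, uniqueness for the Abel equation (B.1) gives $\sigma=\tilde\sigma$. Thus $\ell=\tilde\ell$ and $r=\tilde r$.

Fix $z_0<\rho<z_1$. The functions $v=v_k$ and $\tilde v=\tilde v_{k'}$ solve (B.2) with potentials $q$ and $\tilde q$ and the same $\omega_k$. Green's identity gives
$$\int_0^\ell(q-\tilde q)v\tilde v+(h_0-\tilde h_0)(v\tilde v)(0)+(h_1-\tilde h_1)(v\tilde v)(\ell)=0. \tag{B.4}$$
Let $k\to\infty$. By Lemma B.1, dominated convergence and the Riemann–Lebesgue lemma,
$$\frac12\int_0^{x_\rho}\frac{q-\tilde q}{\sqrt{\rho-r}}\,dx+\frac{h_0-\tilde h_0}{\sqrt{\rho-z_0}}=0.$$
As $\rho\downarrow z_0$, the integral tends to zero, so $h_0=\tilde h_0$. Uniqueness for Abel's equation then gives $q=\tilde q$. If the right end is not absorbing, then $(v\tilde v)(\ell)\ne0$, and (B.4) gives $h_1=\tilde h_1$. ∎

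## Appendix C

### C.1 Proof for Lemma 2.7

Write $b,\tilde b$ for $b_t,\tilde b_t$. Let $\mathcal Q$ be the space of functions in the Sobolev space $W^{1,2}(0,\ell)$ that vanish at the absorbing ends. We use the equivalent norm $\|f\|_{\mathcal Q}=\|H^{1/2}f\|$. Multiplication by $r$ and the functionals $a,\tilde a$ are bounded on $\mathcal Q$.

By Lemma A.1, there is $u_0\ge1$ such that $|E_j-E_k|\ge|j-k|$ for all real $u$ with $|u|\ge u_0$. For such $u$, write $f_j=\langle f,\psi_j\rangle$ and
$$\beta_{jk}=a(\psi_j)b(\psi_k)-\tilde a(\psi_j)\tilde b(\psi_k).$$
By hypothesis, $\beta_{jj}=0$. Define an antisymmetric bilinear form on $\mathcal Q$ by
$$Z_u(f,g)=\sum_{j\ne k}\beta_{jk}\,\frac{f_jg_k-g_jf_k}{E_j-E_k}.$$
We shall show that $Z_u$ grows at most linearly on the real axis and extends to an entire function of order at most $\frac12$. This will force it to vanish.

*Step 1: a bound for real $u$.* The numbers $\Lambda_k=E_k+(1+z_1)|u|$ are the eigenvalues of an operator lying between $H+|u|$ and $H+C|u|$. Hence
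$$\sum_k\Lambda_kf_k^2\le C|u|\,\|f\|_{\mathcal Q}^2,\qquad \sum_k\frac{a(\psi_k)^2}{\Lambda_k}\le C,\qquad \|\psi_k\|_{\mathcal Q}^2+|u|+|E_k|\le C\Lambda_k.$$

We claim that $b(\psi_k)^2\le C\Lambda_k$. By (2.4), only the derivative at an absorbing end needs attention. The function $\mathcal E=\psi_k'^2+(E_k-ur)\psi_k^2$ has derivative $2q\psi_k\psi_k'-ur'\psi_k^2$. Both $\mathcal E$ and $\mathcal E'$ have $L^1$ norm at most $C\Lambda_k$, so $\sup|\mathcal E|\le C\Lambda_k$. At an absorbing end $\mathcal E=\psi_k'^2$, which proves the claim.

By the Cauchy–Schwarz inequality,
$$\sum_j|a(\psi_j)f_j|\le C|u|^{1/2}\|f\|_{\mathcal Q},\qquad \sup_j\sum_{k\ne j}\frac{|b(\psi_k)g_k|}{|j-k|}\le C|u|^{1/2}\|g\|_{\mathcal Q}.$$
The same bounds hold for $\tilde a$ and $\tilde b$. So the series for $Z_u$ converges absolutely, and
$$|Z_u(f,g)|\le C|u|\,\|f\|_{\mathcal Q}\|g\|_{\mathcal Q}\qquad(u\in\mathbb R,\ |u|\ge u_0). \tag{C.1}$$

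*Step 2: an entire function.* Fix $f,g\in\mathcal Q$. For $\xi\in[0,\ell]$ and complex $u$, put
$$W(\xi)=g(\xi)f-f(\xi)g\in\mathcal Q,\qquad M_u(\xi)=q(\xi)+u\,(r(\xi)-r).$$
The multiplication operator $M_u(\xi)$ has norm at most $C(1+|u|)$ on the complexification of $\mathcal Q$. Consider the Volterra equation
$$U(\xi)=\int_\xi^\ell\frac{\sin((\xi'-\xi)\sqrt H)}{\sqrt H}\,\big[W(\xi')+M_u(\xi')U(\xi')\big]\,d\xi'.$$
It is the integral form of the wave equation
$$U''+\big(H_u-q(\xi)-ur(\xi)\big)U=W,\qquad U(\ell)=U'(\ell)=0. \tag{C.2}$$

The sine kernel has norm at most $\xi'-\xi$ on $\mathcal Q$. So the $n$th term of the Picard series is a polynomial in $u$ of norm at most $C^{n+1}(1+|u|)^n/(2n)!$. The derivative $U'$ is given by the same integral with the kernel $-\cos((\xi'-\xi)\sqrt H)$. Hence $u\mapsto U$ is entire with values in $C^1([0,\ell];\mathcal Q)$, and its norm is at most $Ce^{C\sqrt{|u|}}$.

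The functions $a\circ U$ and $\tilde a\circ U$ of $\xi$ are $C^1$, so we can apply (2.4) to them. Put
$$\Xi(u)=b(a\circ U)-\tilde b(\tilde a\circ U).$$
Then $\Xi$ is entire and $|\Xi(u)|\le Ce^{C\sqrt{|u|}}$.

*Step 3: $\Xi(u)=Z_u(f,g)$ for real $|u|\ge u_0$.* The $\psi_j$ form an orthogonal basis of $\mathcal Q$ for an equivalent inner product. So the expansion $U(\xi)=\sum_jw_j(\xi)\psi_j$ converges in $C^1([0,\ell];\mathcal Q)$. Testing (C.2) against $\psi_j$ gives
$$w_j''+(E_j-q-ur)w_j=f_jg-g_jf,\qquad w_j(\ell)=w_j'(\ell)=0.$$

The right side is orthogonal to $\psi_j$. So the Wronskian of $w_j$ and $\psi_j$, which vanishes at $\ell$, also vanishes at $0$. Thus $w_j$ satisfies both boundary conditions and lies in $\mathcal D$. Consequently, for some constant $d_j$,
$$w_j=d_j\psi_j+\sum_{k\ne j}\frac{f_jg_k-g_jf_k}{E_j-E_k}\,\psi_k,$$
with convergence in $\mathcal D$, and hence in $C^1$. Insert this in
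$$\Xi(u)=\sum_j\big[a(\psi_j)b(w_j)-\tilde a(\psi_j)\tilde b(w_j)\big].$$
The constants $d_j$ drop out because $\beta_{jj}=0$. What remains is $Z_u(f,g)$.

*Step 4: the form vanishes.* By (C.1), $\Xi(u)=O(|u|)$ on the real axis. Since $\Xi$ has order at most $\frac12$, the Phragmén–Lindelöf principle applies to $\Xi(u)/(u\pm i)$ in the upper and lower half-planes. So $\Xi(u)=O(|u|)$ in the whole plane, and $\Xi$ is affine. Therefore
$$Z_u=Z^0+uZ^1,$$
where $Z^0$ and $Z^1$ are bounded antisymmetric forms on $\mathcal Q$.

We claim that a bounded antisymmetric form $Z$ with $Z(rf,f)=0$ for a dense subspace of functions $f$ is zero. Continuity and polarization give $Z(rf,g)=Z(f,rg)$ on $\mathcal Q$. Let $\phi$ be the product of the factors $r-z_i$ over the absorbing ends, or $\phi=1$ if there are none. Then
$$Z(r^i\phi,r^j\phi)=Z(r^j\phi,r^i\phi)=-Z(r^i\phi,r^j\phi),$$
so all these values are zero. Since $r$ is a $C^1$ diffeomorphism, the functions $r^i\phi$ span a dense subspace of $\mathcal Q$. This proves the claim.

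Now let $f$ be a finite combination of eigenfunctions of $H$. Such functions are dense in both $\mathcal Q$ and $\mathcal D$. We have $H_uf\in\mathcal Q$ and $(H_uf)_j=E_jf_j$. Using $\beta_{jj}=0$ once more,
$$Z_u(Hf+urf,f)=\sum_{j,k}\beta_{jk}f_jf_k=a(f)b(f)-\tilde a(f)\tilde b(f).$$
The right side does not depend on $u$. The coefficient of $u^2$ gives $Z^1(rf,f)=0$, so $Z^1=0$. The coefficient of $u$ then gives $Z^0(rf,f)=0$, so $Z^0=0$. Hence the right side vanishes, and by density it vanishes for all $f\in\mathcal D$. ∎

## Appendix D

### D.1 Proof for Lemma 2.8

This is an instance of time reversal from the lifetime [15]. We verify it directly.

Put $u=0$ and $e^{-sH}a=\sum_ke^{-sE_k}a(\psi_k)\psi_k$, and define $e^{-sH}b$ in the same way. Let $0<t_1<\dots<t_n<t$, and let $g_1,\dots,g_n$ be continuous. The Markov property and Lemma 2.4 give
$$\mathbb E\Big[\prod_ig_i(X_{t_i});T\in dt\Big]=\big\langle e^{-t_1H}a,\ g_1e^{-(t_2-t_1)H}g_2\cdots g_ne^{-(t-t_n)H}b\big\rangle\,dt.$$
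By path continuity, these expressions give the law of the path conditional on $T=t$, for almost every $t$. Since $H$ is self-adjoint, exchanging $a$ and $b$ has the same effect as replacing each $t_i$ by $t-t_i$. This proves the first statement.

Assume Property 2.2. Then $a$ and $b$ are measures, and $a$ consists of a continuous density $\alpha$ and atoms at the ends. The Green function of $H$ is strictly positive on $[0,\ell]^2$. So the Green potential $\eta^*$ of $a$ is positive and $C^2$, with
$$-(\eta^*)''+q\eta^*=\alpha,\qquad h_0\eta^*(0)-(\eta^*)'(0)=a\{0\},\qquad h_1\eta^*(\ell)+(\eta^*)'(\ell)=a\{\ell\}.$$
By (2.3), $\eta$ is the Green potential of $b$.

Keep $r$ and $p_0$. In the coordinate $x$, define a new process by
$$B^*=\frac{2(\eta^*)'}{\eta^*},\qquad \kappa^*=\frac\alpha{\eta^*},\qquad \gamma_0^*=\frac{a\{0\}}{(r'\eta^*)(0)},\qquad \gamma_1^*=\frac{a\{\ell\}}{(r'\eta^*)(\ell)},\qquad \mu^*=\eta^*b.$$
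By symmetry of the Green function, $\mu^*$ has total mass $a(\eta)=1$. These parameters satisfy Definition 2.1. By (2.1)–(2.3), they give the same $H$ and the functionals $(cb,a/c)$ with $c=\eta^*(0)$. This is the required partner.

Finally, $X_0$ has law $\eta a$ and $X_T$ has law $\eta^*b$. The equations for $\eta$ and $\eta^*$ give, for $0\le x<\ell$,
$$\big(\eta^*\eta'-\eta(\eta^*)'\big)(x)=\mathbb P(X_0\le x)-\mathbb P(X_T\le x).$$
So the two laws agree if and only if $\eta^*\propto\eta$, that is, if and only if $a\propto b$. ∎

## References

[1] X. Zhang and J. Ringland. Stochastic process model and health data: a full maximum likelihood method to hospital charge and length of stay data. arXiv:1701.04423, 2017.

[2] J. C. Gardiner, Z. Luo, C. J. Bradley, E. Polverejan, M. Holmes-Rovner and D. Rovner. Longitudinal assessment of cost in health care interventions. *Health Services and Outcomes Research Methodology* 3 (2002), 149–168.

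[3] E. Polverejan, J. C. Gardiner, C. J. Bradley, M. Holmes-Rovner and D. Rovner. Estimating mean hospital cost as a function of length of stay and patient characteristics. *Health Economics* 12 (2003), 935–947.

[4] Y. Zheng and X. Zhang. Insert "price" to Coxian phase-type models: an application to hospital charge and length of stay data. arXiv:1705.09976, 2017.

[5] G. A. Whitmore. The inverse Gaussian distribution as a model of hospital stay. *Health Services Research* 10 (1975), 297–302.

[6] J. Horrocks and M. E. Thompson. Modeling event times with multiple outcomes using the Wiener process with drift. *Lifetime Data Analysis* 10 (2004), 29–49.

[7] G. Bal and T. Chou. On the reconstruction of diffusions from first-exit time distributions. *Inverse Problems* 20 (2004), 1053–1065.

[8] J. H. Abbring. Mixed hitting-time models. *Econometrica* 80 (2012), 783–819.

[9] T. Newton and J. A. Vega Coso. Exit-pair rigidity, neutral restart laws, and inverse reconstruction in one dimension. arXiv:2611.27853, 2026.

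[10] A. Pemmasani. What the occupation law of a finite Markov chain determines: time reversal and principal minors. arXiv:2611.14587, 2026.

[11] Y. Colin de Verdière. A semi-classical inverse problem II: reconstruction of the potential. In *Geometric Aspects of Analysis and Mechanics*, Birkhäuser, 2011.

[12] B. M. Levitan and I. S. Sargsjan. *Sturm–Liouville and Dirac Operators*. Kluwer, 1991.

[13] F. W. J. Olver. *Asymptotics and Special Functions*. Academic Press, 1974.

[14] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[15] M. Nagasawa. Time reversions of Markov processes. *Nagoya Mathematical Journal* 24 (1964), 177–204.

[16] T. Shiga and S. Watanabe. Bessel diffusions as a one-parameter family of diffusion processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 27 (1973), 37–46.
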